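\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\FR}{\mathcal{F}_{\mathrm{RLT}}}
\newcommand{\FS}{\mathcal{F}_{\mathrm{SDP\text{-}RLT}}}
\newcommand{\T}{\mathbb{T}}

\title{A Rotating-Arc Proof of the Forest Characterization\\
for the RLT and SDP-RLT Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Watanabe, Sato, Nakata, and Kobayashi: the RLT and SDP-RLT relaxations of a family of bilinear terms over a box are equal exactly when the graph of the terms is a forest.
Each variable is represented by one arc of a circle.
As one arc makes a half turn relative to another, the average product of their sign functions passes from the upper McCormick bound to the lower one.
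On a forest the arcs can therefore be turned into place one at a time, and their Gram matrix is the required positive semidefinite matrix.
The proof uses no Schur complement, matrix completion theorem, polyhedral result, or conditional distribution.
The positions of the arcs can also be written in closed form, which gives an explicit convex decomposition of every RLT-feasible point on a forest.
\end{abstract}

\section{Introduction}\label{sec:intro}

We compare two convex relaxations of the equations $w_{ij}=x_ix_j$, where $\bm{x}$ lies in a box and $(i,j)$ runs over the edges of a graph $G(V,E)$.
In the reformulation-linearization technique (RLT), each equation is replaced by the four McCormick inequalities~\cite{mccormick}.
The SDP-RLT relaxation adds a semidefinite programming (SDP) constraint: $\bm{x}$ and $\bm{w}$ must occur as entries of a positive semidefinite matrix with bounded diagonal~\cite{anstreicher}.
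Watanabe, Sato, Nakata, and Kobayashi~\cite[Theorem~4]{wsnk} proved that this constraint is redundant precisely when $G(V,E)$ is a forest.

In this paper, we give a simpler proof of their theorem.
The work lies in the forest direction, where a matrix has to be found for every RLT-feasible point.
We assign to $x_i$ a function on a circle of length one that equals $1$ on an arc of length $(1+x_i)/2$ and $-1$ elsewhere.
Wherever the arcs are placed, the Gram matrix of these functions satisfies the semidefinite and diagonal constraints.
Only one scalar equation per edge remains, and the McCormick inequalities say that it can be solved by rotating one of the two arcs.
For graphs with a cycle, we keep the short obstruction of~\cite{wsnk} and apply it directly to the lifted matrix.
The only facts used without proof are the intermediate value theorem and the Gram representation of a positive semidefinite matrix.

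Section~\ref{sec:arcs} proves the one lemma that we need, and Section~\ref{sec:relaxations} defines the relaxations.
The proof of the theorem is completed in Section~\ref{sec:characterization}.
Section~\ref{sec:explicit}, on which that proof does not depend, gives a formula for the arcs, and Section~\ref{sec:conclusion} is a summary.

\subsection{Related work}

The proof of Watanabe et al.~\cite{wsnk} is based on positive semidefinite completion.
They pass to a Schur complement, show that its diagonal may be fixed, and prove a determinant inequality for each edge.
They then apply the theorem of Grone et al.~\cite{grone} on chordal patterns.
Their paper also contains a separate estimate of the gap for Hadamard objectives, which we do not revisit.

As they point out, the forest direction is also a consequence of Padberg's theorem that the McCormick inequalities describe the Boolean quadric polytope of an acyclic graph~\cite{padberg}.
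The simplest earlier argument known to us proves this by gluing probability distributions along a tree; see Wainwright and Jordan~\cite[Proposition~4.1]{wj} and, for bilinear terms, Riccardi et al.~\cite[Proposition~6]{riccardi}.
Remark~\ref{rem:comparison} compares that argument with ours.

The closest construction comes from Zuckerberg's method~\cite{zuckerberg}, which certifies membership in a convex hull by representing coordinates as measures of sets.
Our forest argument is an instance of this method.
Gupte et al.~\cite[Section~3.1, Example~1]{gupte} treat a single product with two overlapping subintervals of $[0,1)$.
B\"armann and Schneider~\cite[Section~3]{bs} treat other polytopes by placing unions of intervals, using both wrap-around and tree traversal.
What we add is the observation that on a circle the picture for a single product can be rotated, so that one arc per vertex suffices for an entire forest.
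Two further ingredients are classical.
The extreme overlaps of two arcs are the Fr\'echet bounds for two events~\cite{frechet}, and propagating angles from a root is standard for radial power networks; see~\cite[Proposition~1]{riccardi}.

\subsection{Notation}

The space of real symmetric matrices of order $n$ is $\mathbb{S}^n$, and $\bm{A}\succeq\bm{O}$ stands for positive semidefiniteness.
The graph $G(V,E)$ is simple and undirected, with $V=\{1,\ldots,n\}$, and $(i,j)$ and $(j,i)$ denote the same edge.
We write $\T\coloneqq\mathbb{R}/\mathbb{Z}$ for the circle of length one and $\int f$ for the integral of $f$ over $\T$.
All integrands are step functions, so all integrals are finite sums.

\section{Arcs on a circle}\label{sec:arcs}

For $a\in[-1,1]$ and $\theta\in\mathbb{R}$, let $f_{a,\theta}\colon\T\to\{-1,1\}$ equal $1$ on the arc $[\theta-\frac{1+a}{4},\,\theta+\frac{1+a}{4})$ and $-1$ elsewhere.
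This arc has center $\theta$ and length $(1+a)/2$, and it may be empty or the whole circle.
Its complement has center $\theta+1/2$ and length $(1-a)/2$.
Thus
\begin{equation}\label{eq:arc}
    \int f_{a,\theta}=a,
    \qquad
    f_{a,\theta+1/2}=-f_{-a,\theta}.
\end{equation}

\begin{lemma}\label{lem:rotation}
Let $a,b\in[-1,1]$ and $|a+b|-1\le w\le 1-|a-b|$.
For every $\theta$ there is a $\varphi$ such that $\int f_{a,\theta}f_{b,\varphi}=w$.
\end{lemma}

\begin{proof}
The function $h(\varphi)\coloneqq\int f_{a,\theta}f_{b,\varphi}$ is continuous, because rotating an arc by $\delta$ changes it on a set of length at most $2|\delta|$.
Arcs with a common center are nested, so $f_{a,\theta}-f_{b,\theta}$ does not change sign.
Since $st=1-|s-t|$ for $s,t\in\{-1,1\}$, we obtain
\[
    h(\theta)=1-\int|f_{a,\theta}-f_{b,\theta}|=1-|a-b|.
\]
By \eqref{eq:arc} and the same formula with $-b$ in place of $b$, we have $h(\theta+1/2)=|a+b|-1$.
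The intermediate value theorem gives $\varphi$.
\end{proof}

\section{The RLT and SDP-RLT relaxations}\label{sec:relaxations}

We use the definitions of~\cite{wsnk}, including the normalization of the box to $[-1,1]^n$.
The RLT relaxation $\FR$ consists of the points $(\bm{x},\bm{w})\in[-1,1]^n\times\mathbb{R}^{E}$ satisfying the McCormick inequalities, which we group in pairs:
\begin{equation}\label{eq:mc}
    |x_i+x_j|-1\le w_{ij}\le 1-|x_i-x_j|
    \qquad((i,j)\in E).
\end{equation}
The SDP-RLT relaxation $\FS$ consists of the points of $\FR$ for which some $\bm{W}\in\mathbb{S}^n$ satisfies
\begin{equation}\label{eq:sdp}
    \begin{pmatrix}1&\bm{x}^{\top}\\ \bm{x}&\bm{W}\end{pmatrix}\succeq\bm{O},
    \qquad
    W_{ii}\le1\quad(i\in V),
    \qquad
    W_{ij}=w_{ij}\quad((i,j)\in E).
\end{equation}

\section{Proof of the forest--cycle characterization}\label{sec:characterization}

By definition $\FS\subseteq\FR$, so the question is whether \eqref{eq:sdp} is solvable at every point of $\FR$.
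Note that \eqref{eq:mc} is exactly the hypothesis of Lemma~\ref{lem:rotation}.

\begin{theorem}[Watanabe et al.~\cite{wsnk}]\label{thm:main}
The sets $\FS$ and $\FR$ are equal if and only if $G(V,E)$ is a forest.
\end{theorem}

\begin{proof}
Let $G(V,E)$ be a forest and let $(\bm{x},\bm{w})\in\FR$.
We take $f_i\coloneqq f_{x_i,\theta_i}$, with the centers $\theta_i$ chosen as follows.
Pick a root in each component, give it center $0$, and move outward.
When a vertex $j$ is reached from its parent $i$, use Lemma~\ref{lem:rotation} to choose $\theta_j$ with $\int f_if_j=w_{ij}$.
This accounts for every edge.
Put $\bm{f}\coloneqq(f_1,\ldots,f_n)^{\top}$ and $\bm{W}\coloneqq\int\bm{f}\bm{f}^{\top}$.
Then $W_{ii}=1$ for $i\in V$, $W_{ij}=w_{ij}$ for $(i,j)\in E$, and, by \eqref{eq:arc},
\[
    \begin{pmatrix}1&\bm{x}^{\top}\\ \bm{x}&\bm{W}\end{pmatrix}
    =\int\begin{pmatrix}1\\ \bm{f}\end{pmatrix}
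         \begin{pmatrix}1\\ \bm{f}\end{pmatrix}^{\!\top}
    \succeq\bm{O}.
\]
Hence $(\bm{x},\bm{w})\in\FS$.

Now let $(p,q)$ be an edge on a cycle of $G(V,E)$.
Set $\bm{x}=\bm{0}$, $w_{pq}=-1$, and $w_{ij}=1$ on all other edges.
This point satisfies \eqref{eq:mc}.
A solution $\bm{W}$ of \eqref{eq:sdp} would be the Gram matrix of vectors $\bm{u}_1,\ldots,\bm{u}_n$, with
\[
    \|\bm{u}_i-\bm{u}_j\|^2=W_{ii}+W_{jj}-2\le0
\]
on every edge other than $(p,q)$.
Following the rest of the cycle gives $\bm{u}_p=\bm{u}_q$, and so $-1=W_{pq}=\|\bm{u}_p\|^2$, which is impossible.
Hence $\FS\ne\FR$.
\end{proof}

\begin{remark}\label{rem:comparison}
The second paragraph of the proof is the cycle argument of~\cite{wsnk} without the reduction to a completion problem; its authors note a similar construction in~\cite{grone}.
The first paragraph and Lemma~\ref{lem:rotation} replace their Schur complement, both of their lemmas, and the chordal completion theorem.

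The gluing argument~\cite{wj,riccardi} also traverses the forest, and it also yields $\bm{W}$ as an average of rank-one matrices.
However, it must first build the measure.
One converts the data on each edge into a probability table and checks that the tables agree at shared vertices.
One then multiplies conditional probabilities, with a separate rule for zero denominators, and verifies the marginals of the resulting distribution on $\{-1,1\}^n$.
These steps disappear here, because the measure is fixed in advance and only one number per vertex is chosen.
In particular, the values $x_i=\pm1$ need no special treatment.
\end{remark}

\section{An explicit convex decomposition}\label{sec:explicit}

The arcs can also be located by a formula, which is the single-product rule of Gupte et al.~\cite{gupte} read modulo one.
Let $G(V,E)$ be a rooted forest and let $(\bm{x},\bm{w})\in\FR$.
Set $\alpha_i\coloneqq0$ at every root, and
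\[
    \alpha_j\coloneqq\alpha_i+\tfrac14(1+x_i-x_j-w_{ij})
    \qquad\text{whenever $j$ is a child of $i$}.
\]
Put $\ell_i\coloneqq(1+x_i)/2$, and let $f_i$ equal $1$ on the arc $[\alpha_i,\alpha_i+\ell_i)$ and $-1$ elsewhere.
The points $\alpha_i$ and $\alpha_i+\ell_i$ cut $\T$ into half-open pieces of lengths $\lambda_1,\ldots,\lambda_m$, which sum to one.
On the $k$th piece, $(f_1,\ldots,f_n)^{\top}$ is a constant vector $\bm{s}^k\in\{-1,1\}^n$.

\begin{proposition}\label{prop:explicit}
We have $m\le n+|E|+1$, and
\[
    \bm{x}=\sum_{k=1}^m\lambda_k\bm{s}^k,
    \qquad
    w_{ij}=\sum_{k=1}^m\lambda_ks_i^ks_j^k\quad((i,j)\in E).
\]
\end{proposition}

\begin{proof}
The $n-|E|$ roots share the endpoint $0$, so there are at most $2n-(n-|E|)+1$ distinct cut points.
This bounds $m$.
The formula for $\bm{x}$ restates $\int f_i=x_i$.

Let $j$ be a child of $i$, put $d\coloneqq\alpha_j-\alpha_i$, and measure positions from $\alpha_i$.
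The successive differences of the sequence $0,\ d,\ \ell_i,\ d+\ell_j,\ 1$ are
\[
    \tfrac{1+x_i-x_j-w_{ij}}{4},\qquad
    \tfrac{1+x_i+x_j+w_{ij}}{4},\qquad
    \tfrac{1-x_i+x_j-w_{ij}}{4},\qquad
    \tfrac{1-x_i-x_j+w_{ij}}{4},
\]
and they are nonnegative by \eqref{eq:mc}.
On the four corresponding intervals, $f_if_j$ equals $-1,1,-1,1$, in this order.
Adding the four lengths with these signs gives $\int f_if_j=w_{ij}$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:explicit} recovers Padberg's convex hull description for forests~\cite{padberg}.
The existence of a decomposition with at most $n+|E|+1$ terms already follows from that description and Carath\'eodory's theorem.
The arcs display one after a single traversal of the forest and a sort of $2n$ numbers.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the forest--cycle characterization of~\cite{wsnk} from one property of arcs: the two McCormick bounds are attained when the centers coincide and when they are opposite.
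On a forest, every edge has a rotation of its own, so all prescribed products can be realized together, and averaging gives the semidefinite certificate.
On a cycle, one negative edge among positive ones rules out every certificate.

\end{document}
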